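# Core Numbers under Random Batches: Sharp Concentration Independent of Graph Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inserting or deleting a matching changes every core number of a graph by at most one. This limits the worst effect of a batch of edge updates. We ask how much the outcome fluctuates when the batch is random. Suppose that, in an arbitrary graph, each candidate insertion or deletion is carried out independently with its own probability. We prove that the resulting degeneracy (the largest core number) has variance $O(1+\sqrt{\min\{\lambda,k\}})$, where $k$ is its mean and $\lambda$ is the largest variance of a degree. Its standard deviation is therefore $O(1+k^{1/4})$, whatever the size and the degrees of the graph. The core number of a vertex $v$, with mean $k$, obeys the same variance bound with an extra term $O(\min\{\lambda_v,k\})$, where $\lambda_v$ is the variance of the degree of $v$. Both terms are tight up to constant factors. We also prove a variance bound of $O(1+\lambda)$ for every graph index that a matching changes by at most one. It improves to $O(1+\sqrt\lambda)$ if rewiring one vertex also changes the index by at most one.

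## I. Introduction

The core number of a vertex is the largest $j$ such that the vertex lies in a subgraph of minimum degree at least $j$. It is a standard measure of cohesion, and it is often computed on graphs that change. Wang, Yu, Jin, Hua, Shi and Xie [1] showed that inserting or deleting a matching moves each core number by at most one. They used an edge coloring to split a batch of updates into matchings, and evaluated the resulting algorithms on randomly chosen batches.

Their lemma also has a probabilistic consequence. Suppose that candidate updates are carried out independently, and that each vertex meets at most $\Delta$ candidates. The $\Delta+1$ color classes are independent, and each affects a core number by at most one. By the bounded differences method [2], every core number has variance $O(\Delta)$, however large the graph is. But $\Delta$ counts updates that may almost never occur, and it counts edges at hubs whose degrees far exceed their core numbers. If every missing edge is a candidate, $\Delta$ can be close to the number $n$ of vertices. This leads to our question: *how much can a core number really fluctuate under a random batch?*

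There are two difficulties. First, degrees are not simultaneously concentrated. A large graph has vertices whose degrees are far from their means, and these vertices can start cascades. For example, there are $d$-regular graphs whose degeneracy falls to at most $d/3+o(d)$ with high probability when each edge is deleted with probability $1/2$ [3]. Second, an edge supports both of its endpoints, so the randomness cannot be divided among the vertices.

We handle the first difficulty with a weighted inequality that absorbs atypical degrees without a union bound. For the second, we give each vertex a slightly random degree threshold and charge the influence of each edge to one of its endpoints.

The contributions are as follows. Updates are independent, and all implied constants are absolute. We write $\lambda_v$ for the variance of the degree of $v$, and $\lambda=\max_v\lambda_v$.

- If the degeneracy has mean $k$, its variance is $O(1+\sqrt{\min\{\lambda,k\}})$. If the core number of $v$ has mean $k$, its variance is
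$$O\big(1+\sqrt{\min\{\lambda,k\}}+\min\{\lambda_v,k\}\big).$$
Both bounds come with tail estimates (Theorem 9). These estimates extend to uniformly random insertion-only or deletion-only batches of fixed size (Corollary 10).
- Every index that a matching changes by at most one has variance $O(1+\lambda)$. If rewiring one vertex also changes it by at most one, its variance is $O(1+\sqrt\lambda)$ (Theorem 11).
- The dependence of these variance bounds on $k$, $\lambda$ and $\lambda_v$ is optimal (Theorem 12 and the discussion after it).

Section II reviews earlier work, and Section III defines the model. Section IV develops a general criterion for concentration. Sections V and VI apply it to core numbers and to other indices. Section VII gives the lower bounds, and Section VIII concludes.

## II. Related Work

The matching lemma of [1] has deterministic relatives, including superior edge sets [4] and a condition based on a peeling order [5]. These bound the change caused by a given batch.

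The effect of random noise on the top cores was examined in [6]. Cores of graphs with independent uncertain edges were studied in [7] and [8]. The model of [8] asks for the probability that a vertex lies in the $k$-core, which is hard to compute and is estimated there by sampling. Our results bound the width of the distribution being sampled.

The closest general bounds come from the analysis of uniform edge sampling, as in [9]. Chernoff bounds and a union bound control a sampled core number of expected size $k$ to within $O(\sqrt{k\log n}+\log n)$. That argument also locates the core number, which ours does not. The example of Bukh, Krivelevich and Narayanan [3] shows that its predicted location can be wrong when $n$ is very large compared with $k$. We show that concentration persists in that range. For the degeneracy we also lower the exponent from $1/2$ to $1/4$. Precise results on $k$-cores are known for particular random graph models [10], [11]. We know of no earlier variance bound sublinear in the mean that covers arbitrary independent edges.

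Several of our tools are standard. The Fourier representation of variance in Lemma 2 is used by Talagrand [12]. Its pointwise estimate is a semigroup smoothing bound, close to those in [13]. Lemma 3 is a Hardy-type inequality, and Lemma 4 uses Russo's formula [14]. The inequality in Lemma 5 has the logistic form studied by Bobkov and Houdré [15] for the supremum distance on product spaces. Their coordinates are independent, whereas the edge sets at different vertices overlap.

## III. Problem Definitions

All graphs are simple and have a fixed finite vertex set $V$. We write $core_G(v)$ for the core number of $v$, and $dgn(G)=\max_v core_G(v)$ for the degeneracy.

**Definition 1 (Random Batch).** A random batch carries out each of a set of candidate edge insertions and deletions independently, with prescribed probabilities. Equivalently, each pair $e$ of vertices is an edge of the resulting graph $G$ independently, with some probability $p_e\in[0,1]$.

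Let $q_e=1-p_e$. Let $U$ be the set of pairs with $0<p_e<1$, and let $U_u$ be the set of those containing $u$. We identify the possible outcomes with $\Omega=\{0,1\}^U$, where $x_e=1$ means that $e$ is present. Put
$$\lambda_u=\sum_{e\in U_u}p_eq_e,\qquad \lambda=\max_u\lambda_u .$$
Note that $\lambda_u$ is at most the expected number of updates at $u$.

**Definition 2 (Stable Index).** A real function of graphs on $V$ is *matching-stable* if inserting or deleting a matching changes it by at most one. It is *stable at $u$* if changing any set of pairs containing $u$ changes it by at most one.

**Lemma 1.** *The degeneracy is matching-stable and stable at every vertex. The core number of $v$ is matching-stable and stable at every $u\ne v$.*

*Proof.* Matching-stability is the lemma of [1]. Removing $u$ from a subgraph of minimum degree $j\ge1$ leaves a nonempty subgraph of minimum degree at least $j-1$. Hence, whatever the edges at $u$ are, each index exceeds its value with $u$ isolated by 0 or 1. ∎

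For $g:\Omega\to\mathbb R$ and $e\in U$, let $g^{+e}$ and $g^{-e}$ be $g$ evaluated with $x_e$ reset to 1 and to 0. Put
$$D_eg=g^{+e}-g^{-e},\qquad r_e=|x_e-p_e|,\qquad \|g\|^2=\mathbb Eg^2+\sum_{e\in U}p_eq_e\,\mathbb E(D_eg)^2 .$$
Averaging over $x_e$ gives
$$\mathbb E[r_eg]=p_eq_e\,\mathbb E[g^{+e}+g^{-e}],\qquad \mathbb E[(x_e-p_e)g]=p_eq_e\,\mathbb E[D_eg].\tag{1}$$

**Definition 3 (Admissible Weight).** A function $W:\Omega\to[0,\infty)$ is *admissible* if $\mathbb E[Wg^2]\le\|g\|^2$ for every $g$.

The average of two admissible weights is admissible. The letters $c$ and $C$ denote positive absolute constants.

## IV. Theoretical Basis

The main result of this section is Lemma 5, a criterion for concentration. We prepare for it by distributing the variance of a function over the vertices and constructing weights that measure atypical degrees.

### A. Distributing the Variance over Vertices

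**Lemma 2.** *For every $\phi:\Omega\to\mathbb R$ there are functions $J_e$, $e\in U$, where $J_e$ does not depend on $x_e$, such that the following hold with $\Gamma_u=(\sum_{e\in U_u}r_eJ_e^2)^{1/2}$.*

*(i) $\operatorname{Var}\phi=\sum_ep_eq_e\,\mathbb E[J_eD_e\phi]$.*

*(ii) For any admissible weights $W_u$, $u\in V$, we have $\sum_u\mathbb E[W_u\Gamma_u^2]\le6\operatorname{Var}\phi$.*

*(iii) If changing pairs in $U_u$ changes $\phi$ by at most $b$, then $\Gamma_u\le2b$ everywhere.*

*Proof.* For $I\subseteq U$ let $\psi_I=\prod_{e\in I}(x_e-p_e)$ and $w_I=\prod_{e\in I}p_eq_e$. The functions $\psi_I$ form a basis that is orthogonal both in $L^2$ and for $\|\cdot\|$, with $\mathbb E\psi_I^2=w_I$ and $\|\psi_I\|^2=(1+|I|)w_I$. Write $\phi=\sum_I\hat\phi_I\psi_I$, and define
$$J_e=\sum_{I\ni e}\frac{\hat\phi_I}{|I|}\,\psi_{I\setminus\{e\}} .$$
We have $D_e\phi=\sum_{I\ni e}\hat\phi_I\psi_{I\setminus\{e\}}$. Hence both $\sum_ep_eq_e\mathbb E[J_eD_e\phi]$ and $\sum_ep_eq_e\|J_e\|^2$ equal $\sum_{I\ne\emptyset}\hat\phi_I^2w_I=\operatorname{Var}\phi$. This proves (i).

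Since $J_e$ does not depend on $x_e$,
$$\|\sqrt{r_e}J_e\|^2=2p_eq_e\|J_e\|^2+p_eq_e(\sqrt{q_e}-\sqrt{p_e})^2\,\mathbb EJ_e^2\le3p_eq_e\|J_e\|^2 .$$
Apply admissibility to $\sqrt{r_e}J_e$ for both endpoints of $e$, and sum over $e$. This proves (ii).

For (iii), fix $G\in\Omega$. For $0<\rho<1$, obtain $G^\rho$ by independently resampling each coordinate of $G$ with probability $1-\rho$. Then $\mathbb E\psi_I(G^\rho)=\rho^{|I|}\psi_I(G)$, so
$$J_e(G)=\int_0^1 y_e(\rho)\,d\rho,\qquad\text{where } y_e(\rho)=\mathbb E[D_e\phi(G^\rho)].$$
Coordinate $e$ flips with probability $(1-\rho)r_e(G)$. Its variance $\nu_e$ is thus at least $\rho(1-\rho)r_e(G)$.

Let $Y$ be the conditional expectation of $\phi(G^\rho)$ given the coordinates in $U_u$. Its values lie in an interval of length $b$, and its covariance with coordinate $e\in U_u$ is $\nu_ey_e(\rho)$. Bessel's inequality gives $\sum_{e\in U_u}\nu_ey_e(\rho)^2\le\operatorname{Var}Y\le b^2/4$. By Minkowski's inequality,
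$$\Gamma_u(G)\le\int_0^1\frac{b\,d\rho}{2\sqrt{\rho(1-\rho)}}=\frac{\pi b}2\le 2b.\qquad∎$$

**Definition 4 (Self-Consistent Set).** A set $B(G)\subseteq U$, defined for each $G\in\Omega$, is *self-consistent* if $B(G')=B(G)$ whenever $G'$ differs from $G$ only on pairs in $B(G)$.

**Lemma 3.** *Let $B$ be self-consistent. Mark one of the two states of each pair in $U$. Let $Z$ count the pairs of $B$ that are in their marked states, and let $\mu$ be the sum over $B$ of the probabilities of the marked states. There is an admissible weight $W$ with*
$$\sum_{e\in B}r_e\le4\min\{Z,\mu\}+1+2W .$$

*Proof.* Self-consistency partitions $\Omega$ into subcubes. On each of them $B$ is constant and is the set of free coordinates. Admissibility on each subcube implies admissibility on $\Omega$ by averaging, so we may assume that $B$ is fixed. Exchanging the two states of a pair preserves $r_e$ and $\|\cdot\|$, so we may also assume $Z=\sum_{e\in B}x_e$. Then $\sum_{e\in B}r_e\le Z+\mu$.

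Let $N=Z+\mu+1$ and $W=(Z-\mu)^2/(2N)$. With $\delta=|Z-\mu|$ and $\gamma=2\min\{Z,\mu\}+1$, we have $2W=\delta^2/(\delta+\gamma)\ge\delta-\gamma$. Thus $Z+\mu=\gamma-1+\delta\le2\gamma-1+2W$, which gives the stated inequality.

To check admissibility, let $\eta=(Z-\mu)/N$. For $e\in B$,
$$0\le D_e\eta=\frac{2\mu+1}{N^{-e}N^{+e}}\le\frac2{N^{+e}}\le\frac2{N^{-e}} .$$
Consequently, for any $g$,
$$\begin{aligned}D_e(\eta g^2)&=D_eg\,\big((\eta g)^{+e}+(\eta g)^{-e}\big)+(D_e\eta)\,g^{+e}g^{-e}\\&\le(D_eg)^2+R^{+e}+R^{-e},\end{aligned}$$
where $R=\eta^2g^2/2+g^2/N$. Multiply by $p_eq_e$, sum over $e\in B$, and use both identities in (1). Since $\sum_{e\in B}r_e\le N$,
$$2\,\mathbb E[Wg^2]=\mathbb E[(Z-\mu)\eta g^2]\le\sum_{e\in B}p_eq_e\mathbb E(D_eg)^2+\mathbb E[NR]\le\|g\|^2+\mathbb E[Wg^2].\qquad∎$$

In particular, take $B=U_u$ and mark the less likely state of each pair, breaking ties arbitrarily. Then $\mu\le2\lambda_u$, so some admissible $W$ satisfies
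$$\sum_{e\in U_u}r_e\le8\lambda_u+1+2W.\tag{2}$$

### B. Concentration from Random Thresholds

Let $X:\Omega\to\mathbb Z$.

**Definition 5 (Threshold Test).** A *test* for $X$ is a function $A(G,\tau)\in\{0,1\}$, defined for $G\in\Omega$ and $\tau\in\mathbb Z^V$, with two properties. It is nonincreasing in every $\tau_u$. When all thresholds equal $j$, it passes (takes the value 1) exactly when $X(G)\ge j$.

Given a real level $z$, we always write $i=\lfloor z\rfloor$. Choose $\tau_u=\lfloor z+\theta_u\rfloor$, where the $\theta_u$ are uniform on $[0,2)$ and independent of each other and of $G$. Then $\tau_u$ takes the values $i$, $i+1$, $i+2$ with probabilities
$$\frac{1-(z-i)}2,\qquad\frac12,\qquad\frac{z-i}2 .$$
Write $\mathbb E_z$ for expectation over these thresholds, and let $\alpha_z(G)=\mathbb E_zA(G,\tau)$.

**Definition 6 (Critical Vertex).** A vertex $u$ is *critical* if the test passes when $\tau_u$ is reset to $i$ and fails when $\tau_u$ is reset to $i+2$. We write $\chi_u$ for the indicator of this event. It does not depend on $\tau_u$.

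Fix integers $a$ and $h\ge1$, and define
$$\phi(G)=\int_a^{a+h}\alpha_z(G)\,dz .$$

**Lemma 4.** *(i) We have $\phi=0$ if $X<a$, and $\phi=h$ if $X>a+h$. For all $G,G'\in\Omega$,*
$$|\phi(G)-\phi(G')|\le\min\{h,\ |X(G)-X(G')|+2\}.$$

*(ii) For every $G\in\Omega$, we have $\int_a^{a+h}\mathbb E_z\sum_u\chi_u\,dz\le2\cdot\mathbf 1[a\le X(G)\le a+h]$.*

*Proof.* By monotonicity, $\alpha_z=1$ for $z\le X-1$ and $\alpha_z=0$ for $z\ge X+1$. This gives (i).

The function $\alpha_z$ is continuous in $z$. Between consecutive integers, increasing $z$ moves probability at rate $1/2$ from $i$ to $i+2$ in every coordinate. Hence $-d\alpha_z/dz=\frac12\sum_u\mathbb E_z\chi_u$. The integral in (ii) therefore equals $2(\alpha_a-\alpha_{a+h})$. This is at most 2, and it vanishes unless $a\le X\le a+h$. ∎

**Lemma 5.** *Let $\kappa_u\ge1$ and $b_u\in[1,\infty]$, and suppose that changing pairs in $U_u$ changes $X$ by at most $b_u$. Let $F_u=F_u(G,\tau)\subseteq U_u$, and put $\xi_{u,e}=\chi_u\mathbf 1[e\in F_u]$. Suppose that the following hold at every level $z\in[a,a+h)$.*

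*(H1) For every $G\in\Omega$ and $e\in U$,*
$$|D_e\alpha_z|\le2\sum_{u\in e}\mathbb E_z\big[\xi_{u,e}^{+e}+\xi_{u,e}^{-e}\big].$$

*(H2) For every $u$ and every $\tau\in\{i,i+1,i+2\}^V$, there is an admissible weight $W_u$ such that, on all of $\Omega$,*
$$\chi_u\sum_{e\in F_u}r_e\le16(\kappa_u+W_u).$$

*Let $\sigma=\max_u\min\{\kappa_u^{1/2},\,b_u^{1/2}\kappa_u^{1/4}\}$. If $h\ge1000\sigma$, then*
$$\Pr[X<a]\,\Pr[X>a+h]\le\Pr[a\le X\le a+h].\tag{3}$$

*Proof.* Let $M$ be the right side of (3), and write $\langle Y\rangle=\int_a^{a+h}\mathbb E_z\mathbb E\,Y\,dz$. Apply Lemma 2 to $\phi$. Lemma 2(i), (H1) and (1) give the first inequality below. Cauchy–Schwarz and (H2) give the second:
$$\operatorname{Var}\phi\le2\sum_u\Big\langle\chi_u\sum_{e\in F_u}r_e|J_e|\Big\rangle\le8\sum_u\big\langle\chi_u(\sqrt{\kappa_u}+\sqrt{W_u})\,\Gamma_u\big\rangle.\tag{4}$$
Lemma 4(ii) gives $\sum_u\langle\chi_u\rangle\le2M$.

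By Lemmas 2(iii) and 4(i), $\Gamma_u\le6\min\{h,b_u\}$. For each $u$, either $\sqrt{\kappa_u}\le\sigma$ or $b_u\sqrt{\kappa_u}\le\sigma^2\le h\sigma$. In both cases $\sqrt{\kappa_u}\,\Gamma_u\le6h\sigma$. The terms of (4) containing $\kappa_u$ thus sum to at most $96h\sigma M$.

For the other terms, use Cauchy–Schwarz and then apply Lemma 2(ii) for each fixed $z$ and $\tau$. Their sum is at most
$$8\sqrt{2M}\sqrt{6h\operatorname{Var}\phi}\le\tfrac12\operatorname{Var}\phi+384hM .$$
As $\sigma\ge1$, we obtain $\operatorname{Var}\phi\le960h\sigma M\le h^2M$.

Finally, let $\phi'$ be an independent copy of $\phi$. By Lemma 4(i),
$$\operatorname{Var}\phi=\tfrac12\mathbb E(\phi-\phi')^2\ge h^2\Pr[X<a]\Pr[X>a+h].\qquad∎$$

**Lemma 6.** *Let $m$ be an integer median of $X$, let $t\ge0$, and fix an integer $h\ge1$. If (3) holds for all integers $a$ with $a+h\le m+t$, then*
$$\Pr[|X-m|>t]\le(2/3)^{\lfloor t/(h+1)\rfloor}.$$

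*Proof.* For $a\ge m+1$ we have $\Pr[X<a]\ge1/2$. Then (3) rearranges to $\Pr[X\ge a+h+1]\le\frac23\Pr[X\ge a]$. Start from $\Pr[X\ge m+1]\le1/2$, and apply this $\lfloor t/(h+1)\rfloor$ times. The lower tail is symmetric. ∎

## V. Concentration of Core Numbers

In this section $X=\max_{v\in T}core_G(v)$, where $T$ is either $V$ or a single vertex.

**Test.** Call $S\subseteq V$ *good* if every $w\in S$ has at least $\tau_w$ neighbors in $S$. Unions of good sets are good. The test passes if some good set meets $T$. This is a test for $X$ in the sense of Definition 5.

We associate two vertex sets with each vertex $u$.

- $S_u$ is the largest set containing $u$ in which every vertex $w\ne u$ has at least $\tau_w$ neighbors. It exists because such sets are closed under union. It contains every good set.
- $Q_u$ consists of the vertices $w\ne u$ that lie in a good set of $G-u$ once $\tau_w$ alone is lowered by one.

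Neither set depends on $\tau_u$. Define
$$F_u=\{uw\in U:\ w\in S_u\cup Q_u\}.$$

**Concentration Analysis.** We verify the two conditions of Lemma 5. The first says that the influence of an edge can be charged to a critical endpoint.

**Lemma 7.** *Condition (H1) holds at every level.*

*Proof.* Fix $G$, a pair $e=uw\in U$, and all thresholds other than $\tau_u$ and $\tau_w$. Let $G^+$ and $G^-$ be $G$ with and without $e$. Call a value $(j_u,j_w)$ of $(\tau_u,\tau_w)$ *pivotal* if the test passes in $G^+$ and fails in $G^-$. The test is monotone in the graph, so it suffices to bound the conditional probability of a pivotal value.

Say that $u$ is *charged at $j$* if, with $\tau_w=j$, we have $\xi_{u,e}=1$ in $G^+$ or in $G^-$. Define the same for $w$ symmetrically. If an endpoint is charged at $i+1$, which has probability $1/2$, then the conditional right side of (H1) is at least 1 and we are done. Assume that this does not happen. We show that for every pivotal $(j_u,j_w)$, either $u$ is charged at $j_w$ or $w$ is charged at $j_u$. A union bound then completes the proof.

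Let $K$ be the largest good set of $G^+$ at $(j_u,j_w)$. It meets $T$, so it is not good in $G^-$. Hence it contains $u$ and $w$, and at least one of them is *tight*, meaning that its degree in $G^+[K]$ equals its threshold. Moreover, $S_u(G^+)=K$. Indeed, $S_u(G^+)$ contains $K$, so it gives $u$ enough neighbors and is good. Likewise $S_w(G^+)=K$.

*Case 1: some tight endpoint, say $u$, has $j_u\le i+1$.* After $\tau_u$ is raised to $i+2$, no good set of $G^+$ contains $u$, since $u$ has only $j_u$ neighbors in $S_u(G^+)$. Every good set is then also good in $G^-$ at $(j_u,j_w)$, and so it misses $T$. Thus $u$ is critical in $G^+$. Since $w\in S_u(G^+)$, the vertex $u$ is charged at $j_w$.

*Case 2: exactly one endpoint, say $u$, is tight, and $j_u=i+2$.* In $G^-$, the set $K$ is good at $(i,j_w)$, and the test fails at $(i+2,j_w)$. So $u$ is critical in $G^-$, and $w\in K\subseteq S_u(G^-)$. Again $u$ is charged at $j_w$.

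*Case 3: both endpoints are tight, and $j_u=j_w=i+2$.* Now $K$ is good in $G^-$ at $(i+1,i+1)$. If the test failed in $G^-$ at $(i+2,i+1)$, the argument of Case 2 would charge $u$ at $i+1$. Hence it passes there. By symmetry it also passes at $(i+1,i+2)$. It fails at $(i+2,i+2)$, so $u$ is critical in $G^-$ when $\tau_w=i+2$.

Take a good set $S$ of $G^-$ at $(i+2,i+1)$ that meets $T$. It contains $w$, since otherwise it would be good at $(i+2,i+2)$. Suppose it also contained $u$. Then it would be good in $G^+$ at $(i+2,i+2)$, and so it would lie in $K$. This would give $u$ at least $i+3$ neighbors in $G^+[K]$, contrary to tightness. So $u\notin S$, and $S$ shows that $w\in Q_u$ when $\tau_w=i+2$. Therefore $u$ is charged at $j_w$. ∎

The next lemma removes the dependence on hubs.

**Lemma 8.** *If $k\ge\max\{0,a+h\}$, then (H2) holds with $\kappa_u=1+\min\{\lambda_u,k\}$.*

*Proof.* If $\lambda_u\le k$, use (2). Assume $\lambda_u>k$, and fix the level and the thresholds.

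If $u$ has at least $i+2$ neighbors in $S_u$, then $S_u$ is the largest good set both for $\tau_u=i$ and for $\tau_u=i+2$. A critical vertex $u$ therefore has at most $i+1\le k$ neighbors in $S_u$. Every neighbor of $u$ in $Q_u$ belongs to $S_u$, as one sees by adding $u$ to the set that witnesses membership in $Q_u$. Thus
$$\chi_u=1\ \Longrightarrow\ \text{at most $k$ pairs of $F_u$ are present.}\tag{5}$$

Let $P_u$ consist of those $w\in S_u\setminus\{u\}$ that have at least $\tau_w$ neighbors in $S_u\setminus\{u\}$. Put
$$B'=\{uw\in U:w\in P_u\},\qquad B''=\{uw\in U:w\in Q_u\}.$$
The set $B''$ depends only on $G-u$, so it is self-consistent.

We claim that $B'$ is also self-consistent. Let $G'$ differ from $G$ only on $B'(G)$, and write $S=S_u(G)$ and $S'=S_u(G')$. In $G'$, every vertex of $S\setminus\{u\}$ still meets its threshold within $S$: those in $P_u$ do not need $u$, and the others keep all their edges. So $S\subseteq S'$. The vertices of $S'\setminus S$ have the same edges in both graphs. Hence every vertex of $S'\setminus\{u\}$ meets its threshold within $S'$ in $G$ as well, and $S'=S$. The set $P_u$ is determined by $S_u$ and $G-u$, which proves the claim.

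Every pair of $F_u\setminus(B'\cup B'')$ is present, because its other endpoint needs $u$ to meet its threshold. Apply Lemma 3 to $B'$ and to $B''$, marking the present states, and call the weights $W'$ and $W''$. When $\chi_u=1$, statement (5) gives
$$\sum_{e\in F_u}r_e\le k+(4k+1+2W')+(4k+1+2W'')\le16\Big(1+k+\frac{W'+W''}2\Big).\qquad∎$$

**Theorem 9.** *Let $G$ have independent edges with arbitrary probabilities. Let $X$ and the function $s$ be given by either of the following lines:*
$$\begin{aligned}X&=dgn(G),& s(k)&=1+\min\{\lambda,k\}^{1/4};\\ X&=core_G(v),& s(k)&=1+\min\{\lambda,k\}^{1/4}+\min\{\lambda_v,k\}^{1/2}.\end{aligned}$$
*Then, for every integer median $m$ of $X$ and every $t\ge0$,*
$$\Pr[|X-m|>t]\le2\exp\Big(-\frac{ct}{s(m+t)}\Big).\tag{6}$$
*Moreover, $\operatorname{Var}X\le C\,s(\mathbb EX)^2$.*

*Proof.* Put $k=m+t$ and $h=\lceil1000s(k)\rceil$. By Lemma 1 we may take $b_u=1$, except that we take $b_v=\infty$ when $X=core_G(v)$. With $\kappa_u$ as in Lemma 8, we have $\sigma\le s(k)$. Lemmas 5, 7 and 8 give (3) whenever $a+h\le k$. Lemma 6 then gives (6).

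For the variance, note that
$$s(m+t)\le s(m)+t^{1/4}+t^{1/2}\le4\max\{s(m),\sqrt t\}.$$
The right side of (6) is thus at most $2e^{-ct/(4s(m))}+2e^{-c\sqrt t/4}$. Integrating against $2t\,dt$ gives $\mathbb E(X-m)^2=O(s(m)^2)$. Markov's inequality gives $m\le2\,\mathbb EX$, so $s(m)\le\sqrt2\,s(\mathbb EX)$. ∎

The experiments in [1] use batches of prescribed size. The tail bound transfers to this setting.

**Corollary 10.** *Suppose there are $N\ge1$ candidates, all insertions or all deletions, and a uniformly random set of exactly $N_0$ of them is carried out. Define $m$ and $s$ from the independent batch with update probability $N_0/N$. Then (6) holds for the fixed-size batch, with the leading factor 2 replaced by 4.*

*Proof.* An integer mean of a binomial variable is also a median [16]. So the independent batch has size at least $N_0$ with probability at least $1/2$, and size at most $N_0$ with probability at least $1/2$. Given its size, it is uniformly distributed. Hence an event that is increasing or decreasing in the batch is at most twice as likely in the fixed-size model. Apply this to the events $X>m+t$ and $X<m-t$. ∎

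## VI. Concentration of Other Indices

The bounds in terms of $\lambda$ need only the stability properties of Definition 2. Let $f$ be any matching-stable index, not necessarily monotone.

**Test.** For graphs $G\ne H$, let $d$ be the maximum degree of their symmetric difference $G\triangle H$. By Vizing's theorem, each of $G\setminus H$ and $H\setminus G$ splits into at most $d+1\le2d$ matchings. Hence $|f(G)-f(H)|\le4d$.

Let $X=\lfloor f/4\rfloor$. The test passes if some graph $H$ on $V$ satisfies
$$\tau_u+\deg_{G\triangle H}(u)\le f(H)/4\qquad\text{for all }u\in V.$$
Suppose that all thresholds equal $j$. If the test passes, then $j\le f(G)/4$ by the inequality above. The converse follows by taking $H=G$. So this is a test for $X$.

**Concentration Analysis.** We apply Lemma 5 with $F_u=U_u$.

**Theorem 11.** *Let $G$ have independent edges with arbitrary probabilities, let $f$ be matching-stable, and let $m$ be a median of $f(G)$. With $s=1+\lambda^{1/2}$,*
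$$\Pr[|f(G)-m|>t]\le Ce^{-ct/s}\quad(t\ge0),\qquad\operatorname{Var}f(G)\le Cs^2 .$$
*If $f$ is also stable at every vertex, the same bounds hold with $s=1+\lambda^{1/4}$.*

*Proof.* By (2), condition (H2) holds with $\kappa_u=1+\lambda$.

To verify (H1), fix $G$, a pair $e=uw\in U$, and all other thresholds. Define $G^+$ and $G^-$ as in Lemma 7. Subtract $i$ from $\tau_u$ and $\tau_w$, so that they range over the grid $\{0,1,2\}^2$. If one of $G^+,G^-$ passes at $(j,j')$, then the other passes at $(j-1,j'-1)$, using the same $H$.

As in Lemma 7, we are done if one endpoint is critical in either graph while the other endpoint has the middle threshold 1. Otherwise, in each graph the test is constant on the cross formed by the middle row and the middle column. The two constants agree, because passing at $(2,1)$ in one graph implies passing at $(1,0)$ in the other.

If both graphs pass on the cross, then by monotonicity they can disagree only at $(2,2)$. If they do, $u$ is critical in the failing graph whenever $\tau_w=2$. If both fail on the cross, they can disagree only at $(0,0)$. If they do, $u$ is critical in the passing graph whenever $\tau_w=0$. This proves (H1).

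Take $b_u=\infty$ in general, and $b_u=1$ if $f$ is stable at every vertex. In each case $\sigma\le s$. Lemmas 5 and 6, with $h=\lceil1000s\rceil$, give exponential tails at scale $s$ for $X$ around its median $\lfloor m/4\rfloor$. The event $|f-m|>t$ implies $|X-\lfloor m/4\rfloor|>t/4-1$, so the tail bound for $f$ follows. Integration gives the variance bound. ∎

**Discussion.** The stronger bound applies to the $h$-index of the degree sequence, the largest $j$ such that at least $j$ vertices have degree at least $j$. It also applies to half of the largest truss number. Up to an additive constant, that number is the largest $j$ for which some nonempty edge set has each of its edges in at least $j$ of its triangles. Each surviving edge loses at most two triangles when a matching is deleted, and at most one when a vertex is isolated.

## VII. Tightness Studies

We now show that the fourth root cannot be lowered, even for a vertex that no candidate update touches.

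**Construction.** Let $\ell\ge2$ be even, and let $k\ge\ell^2$ be an integer. Take a clique $V_1$ and independent sets $V_2$ and $V_3$, with
$$|V_1|=k,\qquad|V_2|=k-\ell^2/2+\ell/2,\qquad|V_3|=\ell .$$
Note that $|V_2|\ge\ell+1$. Join every vertex of $V_2$ to all of $V_1\cup V_3$. Give each vertex of $V_3$ exactly $\ell^2$ candidate edges to $V_1$, each inserted independently with probability $1/2$. Then $\lambda=\ell^2/4$, and $\lambda_v=0$ for $v\in V_2$.

**Theorem 12.** *In this construction, let $X$ be the degeneracy or the core number of a vertex of $V_2$. Then $k\le X\le k+\ell$. For all sufficiently large $\ell$ and all $k\ge\ell^2$, we have $\operatorname{Var}X\ge c\ell$.*

*Proof.* The set $V_1\cup V_2$ shows that $X\ge k$. We claim that, for every integer $j\ge1$,
$$X\ge k+j\iff\text{at least $j$ vertices of $V_3$ have degree at least $k+j$.}\tag{7}$$
If the right side holds, then $j\le\ell$, and these vertices together with $V_1\cup V_2$ induce a subgraph of minimum degree at least $k+j$.

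Conversely, let a nonempty set $S$ induce a subgraph of minimum degree at least $k+j$. If $S$ avoided $V_2$, a vertex of $V_3$ would have at most $\ell^2\le k$ neighbors in $S$. This would force $S\subseteq V_1$, which is impossible. So $S$ contains a vertex of $V_2$, and that vertex needs at least $j$ neighbors in $S\cap V_3$. This proves (7), and hence $X\le k+\ell$.

The degrees in $V_3$ are independent, and each is distributed as $k+\ell/2+Y$, where $Y=\mathrm{Bin}(\ell^2,1/2)-\ell^2/2$. Put $\pi_t=\Pr[Y\ge t]$. For integers $t\ge1$, statement (7) gives
$$\Pr[X\ge k+\ell/2+t]=\Pr[\mathrm{Bin}(\ell,\pi_t)\ge\ell/2+t].$$
Since $\pi_1\le1/2$, we have $X\le k+\ell/2$ with probability at least $1/2$.

Now let $t=\lfloor\sqrt\ell\rfloor$. Every value of $Y$ has probability at most $1/\ell$, so $\pi_t\ge1/2-\ell^{-1/2}$. Therefore
$$\Pr[X\ge k+\ell/2+t]\ge\Pr\big[\mathrm{Bin}(\ell,\tfrac12-\ell^{-1/2})\ge\ell/2+\sqrt\ell\big].$$
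By the central limit theorem, the right side tends to $\Pr[\mathcal N(0,1)\ge4]>0$. Thus two ranges of values at distance $\lfloor\sqrt\ell\rfloor$ both have probability bounded away from zero. ∎

**Discussion.** The construction has variance of order $\sqrt\lambda$ whenever $\ell$ is large and $k\ge4\lambda$. For larger $\lambda$, take $k=\ell^2$ and add a disjoint star of candidate edges. This raises $\lambda$ arbitrarily without changing $X$. Hence the term $\sqrt{\min\{\lambda,k\}}$ is necessary in both regimes.

For the term $\min\{\lambda_v,k\}$, join a new vertex $v$ to a clique on $k+1$ vertices by $k-d$ fixed edges and $d<k$ candidates of probability $1/2$. The core number of $v$ equals its degree, which has mean $\Theta(k)$ and variance $\lambda_v=d/4$. With $d=k-1$, further candidates from $v$ to new leaves raise $\lambda_v$ arbitrarily without changing its core number. These two constructions also show that both scales in Theorem 11 are optimal.

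## VIII. Conclusion

We determined, up to constant factors, the largest variance that independent edge updates can give to a core number or to the degeneracy. The bounds depend on neither the number of vertices nor the maximum degree. If the degeneracy has mean $k$, its standard deviation is $O(1+k^{1/4})$, and the same holds for the core number of a vertex that meets no candidate update. The results concern one index at a time and do not locate its median. We have not optimized the constants or the decay of the far tails.
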